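# THE EXACT RANGE OF SECOND-ORDER NECESSARY CONDITIONS VIA GRAPHICAL DERIVATIVES FOR NONSMOOTH CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberhard and Mordukhovich derived second-order necessary optimality conditions of three kinds for lower semicontinuous problems in $\mathbb R^n$. The condition of the second kind, which uses the graphical derivative of the subdifferential, was obtained for the original problem only under two extra assumptions. We determine its range of validity. It holds in every direction that can be approached with bounded proximal subgradients of the second-order directional derivative. For $n\ge2$ and any prescribed second-order directional derivative, it may fail in all the other directions. For continuously prox-regular problems, the exceptional directions lie in the end set of a compact family of spherical arcs, and every such end set occurs. In this class the exceptional sets are empty for $n=1$, are exactly the discrete subsets of the circle for $n=2$, and may have full measure for $n\ge3$. We also correct the convolution characterization of strict minimizers of order two.

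**Keywords.** Variational analysis, second-order optimality conditions, graphical derivatives, infimal convolutions, prox-regularity, Nikodym sets

**AMS Subject Classification.** 49J52, 49J53, 90C30, 90C46, 28A75

## 1 Introduction

We consider the problem

$$\text{minimize}\quad f(x)\quad\text{subject to } x\in F^{-1}(\Omega), \tag{1.1}$$

where $f\colon\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.), $F\colon\mathbb R^n\to\mathbb R^m$ is continuous, and $\Omega$ is closed. The l.s.c. function $\varphi:=f+\delta_{F^{-1}(\Omega)}$ is assumed to be proper, and its infimal convolution is

$$f_\lambda(x):=\inf_u\Big\{\varphi(u)+\frac1{2\lambda}\|x-u\|^2\Big\},\qquad\lambda>0. \tag{1.2}$$

Let $\bar x$ be a local minimizer. Write $h$ for one half of the lower second-order directional derivative of $\varphi$ at $\bar x$, and $D$ for the graphical derivative of the proximal subdifferential of $\varphi$ at $(\bar x,0)$. Building on [6], Eberhard and Mordukhovich [5] studied three kinds of necessary conditions. The first is $h\ge0$, and the third is the positive semidefiniteness of a regular coderivative. The *condition of the second kind* reads:

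$$\text{if } \|v\|=1 \text{ and } D(v)\ne\emptyset,\ \text{ then } \langle z,v\rangle\ge0 \text{ for some } z\in D(v). \tag{1.3}$$

Their main results give all three conditions for $f_\lambda$ [5, Theorem 6.5(i)] and transfer the first and the third to (1.1) [5, Theorem 6.7]. They obtain (1.3) when $\operatorname{dom}D\subset\operatorname{dom}\partial h$ and the supremum of $\langle\cdot,v\rangle$ over $D(v)$ is attained [5, Proposition 6.8].

Wei and Yao [11, Proposition 4.1] later proved $\partial h\subset D$ for twice epi-differentiable functions on Hilbert spaces. Chieu, Hien, Nghia and Tuan [3, Theorems 3.8 and 3.11] characterized quadratic growth through $D$ for variationally convex functions, and for continuously prox-regular functions that are twice epi-differentiable. In the latter class $\langle z,v\rangle=2h(v)$ on the graph of $D$, so (1.3) holds. Related results concern semialgebraic functions [4] and coderivative conditions under prox-regularity [7]. To our knowledge, the validity of (1.3) has not been determined under either twice epi-differentiability or prox-regularity alone.

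We study the set $E$ of unit vectors at which (1.3) fails and prove the following.

**(a)** For every problem (1.1), $E$ is disjoint from an explicit cone $R(h)\supset\operatorname{dom}\partial h$. No attainment assumption is needed. For $n\ge2$ and every possible $h$, there is a locally Lipschitzian, twice epi-differentiable problem for which $E$ consists of *all* unit vectors outside $R(h)$ (Theorems 4.1 and 4.4).

**(b)** For continuously prox-regular problems, $E$ lies in the end set of a compact family of arcs along which (1.3) holds. Every end set equals $E$ for some weakly convex function with Hölder continuous gradient (Theorems 5.2 and 5.3). This leads to different answers for $n=1$, $n=2$, and $n\ge3$ (Corollary 5.4).

Section 6 treats the sufficiency statement [5, Theorem 6.5(ii)], which needs a correction.

## 2 Tools of Generalized Differentiation

We follow the notation of [10]. The closed unit ball and the unit sphere are $\mathbb B$ and $S$, and $B_\gamma(x):=x+\gamma\mathbb B$. A vector $z$ belongs to the *proximal subdifferential* $\partial_pg(x)$ if $g(x)$ is finite and, for some $r\ge0$ and all $y$ near $x$,

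$$g(y)\ge g(x)+\langle z,y-x\rangle-\frac r2\|y-x\|^2. \tag{2.1}$$

The *limiting subdifferential* $\partial g(x)$ collects the limits of $z_k\in\partial_pg(x_k)$ as $(x_k,g(x_k))\to(x,g(x))$.

A function $g$ is *continuously prox-regular* at $\bar x$ for $0\in\partial g(\bar x)$ if it is prox-regular and subdifferentially continuous there. We use only the following consequence: for some $r,\varepsilon>0$, inequality (2.1) holds whenever $x,y\in B_\varepsilon(\bar x)$ and $z\in\partial g(x)\cap\varepsilon\mathbb B$. This class includes finite *weakly convex* functions, i.e., those that become convex after a multiple of $\|\cdot\|^2$ is added.

Suppose that $0\in\partial_p\varphi(\bar x)$, and put

$$\varphi_t(v):=\frac{\varphi(\bar x+tv)-\varphi(\bar x)}{t^2},\qquad h(v):=\tfrac12\varphi''_-(\bar x,0;v)=\liminf_{t\downarrow0,\ u\to v}\varphi_t(u).$$

The function $h$ is proper, l.s.c., and positively homogeneous of degree two, with $h(0)=0$. Since $\partial_p\varphi_t(v)=t^{-1}\partial_p\varphi(\bar x+tv)$, the graph of $D:=D(\partial_p\varphi)(\bar x,0)$ is the closed cone

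$$\operatorname{gph}D=\operatorname*{Lim\,sup}_{t\downarrow0}\ \operatorname{gph}\partial_p\varphi_t. \tag{2.2}$$

By compactness of $S$, the *growth modulus* satisfies

$$\beta(\varphi):=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{2(\varphi(x)-\varphi(\bar x))}{\|x-\bar x\|^2}=\min_{v\in S}2h(v). \tag{2.3}$$

The point $\bar x$ is a *strict local minimizer of order two* exactly when this lower limit is positive.

We need the following standard facts about proper l.s.c. functions.

- **(F1)** Every sequence has an epi-convergent subsequence, and epi-convergence is metrizable. Increasing sequences epi-converge to their suprema [10, 7.4, 7.6, 7.58].
- **(F2)** The set $\operatorname{dom}\partial_pg$ is dense in $\operatorname{dom}g$ [10, Chapter 8].
- **(F3)** A function $g$ is convex if and only if $\partial g$ is monotone [10, 12.17].
- **(F4)** For convex functions with a proper limit, epi-convergence is equivalent to epi-convergence of the conjugates (Wijsman). It implies graphical convergence of the subdifferentials (Attouch) [10, 11.34, 12.35].

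**Definition 2.1 (good and exceptional directions).** *For a local minimizer $\bar x$ of (1.1), put*

$$G:=\{v\in S\mid \langle z,v\rangle\ge2h(v)\text{ for some }z\in D(v)\},$$

$$E:=\{v\in S\mid D(v)\ne\emptyset\text{ and }\langle z,v\rangle<0\text{ for all }z\in D(v)\}.$$

These sets are disjoint because $h\ge0$. Condition (1.3) says that $E=\emptyset$.

## 3 Limits of Second-Order Difference Quotients

Call $\psi$ a *blow-up* of $\varphi$ if it is the epi-limit of $\varphi_{t_k}$ for some $t_k\downarrow0$, and let $\mathcal K$ be the set of all blow-ups. The first lemma applies the standard approximation of subgradients under epi-convergence [10, 8.47] to each blow-up separately. Compare [6, Proposition 45] and [11, Proposition 4.1].

**Lemma 3.1 (subgradients of blow-ups).** *Let $0\in\partial_p\varphi(\bar x)$.*

**(i)** *All blow-ups vanish at $0$, the set $\mathcal K$ is compact under epi-convergence, and $h(v)=\min_{\psi\in\mathcal K}\psi(v)$ for all $v$.*

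**(ii)** *If $\varphi_{t_k}$ epi-converges to $\psi$ and $z\in\partial_p\psi(v)$, there are $v_k\to v$ and $z_k\to z$ with $z_k\in\partial_p\varphi_{t_k}(v_k)$ for large $k$. In particular, $z\in D(v)$.*

**(iii)** *If $z\in\partial_ph(v)$, then $z\in D(v)$ and $\langle z,v\rangle=2h(v)$.*

**Proof.** Each blow-up satisfies $\psi\ge h$ and $\psi(0)\le0$, so $\psi(0)=0$. As a set of cluster points, $\mathcal K$ is compact by (F1). Given $v$, take $t_k\downarrow0$ and $u_k\to v$ with $\varphi_{t_k}(u_k)\to h(v)$. Any subsequential epi-limit $\psi$ satisfies $\psi(v)\le h(v)$. This proves (i).

For (ii), choose $\rho,\varepsilon>0$ so that $v$ is the only minimizer of $\psi-\langle z,\cdot\rangle+\rho\|\cdot-v\|^2$ on $B_\varepsilon(v)$. Let $v_k$ minimize the same expression with $\varphi_{t_k}$ in place of $\psi$. The two inequalities defining epi-convergence show that every cluster point of $\{v_k\}$ solves the limiting problem. Hence $v_k\to v$, and $z_k:=z-2\rho(v_k-v)$ has the required properties.

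For (iii), choose $\psi\in\mathcal K$ with $\psi(v)=h(v)$. Since $\psi\ge h$, we have $z\in\partial_p\psi(v)\subset D(v)$. Moreover, $\langle z,v\rangle$ is a proximal subgradient of $s\mapsto h(sv)=s^2h(v)$ at $s=1$, so it equals $2h(v)$. $\triangle$

Blow-ups also produce good directions without reference to subgradients of $h$.

**Lemma 3.2 (good directions from rays).** *Let $\bar x$ be a local minimizer, let $\psi\in\mathcal K$ be weakly convex, and let $u\in S$. If $\partial_p\psi(su)\ne\emptyset$ for all $s$ in some interval $(0,\varepsilon]$, then $u\in G$.*

**Proof.** The value $h(u)$ is finite because $h\le\psi$. The function $\xi(s):=\psi(su)-s^2h(u)$ is finite, l.s.c., and weakly convex on $[0,\varepsilon]$, and hence absolutely continuous. Since $\xi(\varepsilon)\ge0=\xi(0)$, there is $s\in(0,\varepsilon)$ at which $\xi'(s)$ exists and is nonnegative. Any $z\in\partial_p\psi(su)$ satisfies

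$$\langle z,u\rangle=\xi'(s)+2sh(u)\ge2sh(u).$$

Finally, $z/s\in D(u)$ by Lemma 3.1(ii), since $\operatorname{gph}D$ is a cone. $\triangle$

## 4 Necessary Conditions for Lower Semicontinuous Problems

Define the cone

$$R(h):=\{v\mid\text{there are }v_k\to v\text{ and a bounded sequence }z_k\in\partial_ph(v_k)\}.$$

**Theorem 4.1 (necessary condition of the second kind).** *Let $\bar x$ be a local minimizer of (1.1). Then $R(h)$ is a dense subset of $\operatorname{dom}h$ containing $\operatorname{dom}\partial h$, and*

$$S\cap R(h)\subset G,\qquad E\subset S\setminus R(h).$$

*In particular, (1.3) holds whenever $\operatorname{dom}D\subset R(h)$.*

**Proof.** Let $v\in R(h)$, and pass to a subsequence with $z_k\to z$. Lemma 3.1(iii) and the closedness of $\operatorname{gph}D$ give $z\in D(v)$ and

$$\langle z,v\rangle=\lim_k2h(v_k)\ge2h(v).$$

This proves the displayed inclusions and shows that $h(v)<\infty$. The remaining claims follow from the definition of $\partial h$ and from (F2). $\triangle$

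**Remark 4.2 (comparison with known conditions).**

**(i)** Suppose that $\varphi(x)-\varphi(\bar x)\le L\|x-\bar x\|^2$ and $\partial_p\varphi(x)\subset L\|x-\bar x\|\mathbb B$ near $\bar x$. Then $h$ is finite, and $\partial_ph\subset D$ is locally bounded, so $R(h)=\mathbb R^n$. This covers functions with Lipschitz gradients. It also covers $f_\lambda$ at a global minimizer, with $L=1/\lambda$, and so recovers the second-kind assertion of [5, Theorem 6.5(i)].

**(ii)** Theorem 4.1 removes the attainment assumption of [5, Proposition 6.8] and strictly weakens the other one. In polar coordinates, let $h(x)=\|x\|^2H(\omega)$, where $H(\omega)=2-\sqrt{|\omega|}$ for $\omega\in[-1,0]$ and $H=3$ elsewhere. Then $\partial h(1,0)=\emptyset$, while $R(h)=\mathbb R^2$.

To show that $R(h)$ cannot be enlarged, we steer subgradients along prescribed paths. The device of nested bumps is familiar from work on ranges of gradients; see [1].

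**Lemma 4.3 (bumps with gradients near a path).** *Let $P\subset\mathbb R^n$ be a continuous path from $z$ to $z'$, let $x_0\in\mathbb R^n$, and let $\varepsilon,\delta>0$. There is $b\in C^\infty(\mathbb R^n)$, supported in $B_\delta(x_0)$, such that*

$$|b|\le\varepsilon,\qquad z+\nabla b(\mathbb R^n)\subset P+\varepsilon\mathbb B,\qquad z+\nabla b(x_0)=z'.$$

**Proof.** Assume $x_0=0$. Take a smooth $\chi$ supported in $\mathbb B$ and equal to $1$ on $\frac12\mathbb B$, and set $M:=\max(|\chi|+\|\nabla\chi\|)$. Choose $p_0=z,p_1,\dots,p_N=z'$ on $P$ with $\|p_i-p_{i-1}\|\le\varepsilon/M$. Define

$$b(x):=\sum_{i=1}^N\chi(2^ix/\rho)\,\langle p_i-p_{i-1},x\rangle.$$

If $2^{-i-1}\rho\le\|x\|\le2^{-i}\rho$ with $1\le i\le N$, the terms before the $i$th have total gradient $p_{i-1}-z$. The $i$th gradient has norm at most $\varepsilon$, and the later ones vanish. Outside these annuli $\nabla b$ equals $0$ or $z'-z$, the latter near the origin. Taking $\rho$ small gives the bounds on the support and on $|b|$. $\triangle$

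**Theorem 4.4 (exactness of the cone $R(h)$).** *Let $n\ge2$. Let $h\colon\mathbb R^n\to[0,\infty]$ be l.s.c. and positively homogeneous of degree two, with $h(0)=0$. There is a locally Lipschitzian $\varphi\ge0$ with $\varphi(0)=0$ such that, at $\bar x=0$, the quotients $\varphi_t$ epi-converge to $h$, $\operatorname{dom}D=\mathbb R^n$, and*

$$-v\in D(v)\subset\{-sv\mid s\ge1\}\quad\text{for all }v\in S\setminus R(h). \tag{4.1}$$

*Consequently $E=S\setminus R(h)$.*

**Proof.** *Step 1: a convolution of $h$.* Put $\kappa(x):=\frac23\|x\|^{3/2}$ and

$$g(x):=\min_u\{h(u)+\kappa(x-u)\}.$$

Then $0\le g\le\kappa$, so every minimizer satisfies $\|x-u\|\le\|x\|$. It follows that $g$ is locally Lipschitzian. The quotients

$$t^{-2}g(tx)=\min_u\{h(u)+t^{-1/2}\kappa(x-u)\}$$

increase to $h(x)$ as $t\downarrow0$, and hence epi-converge to $h$.

Let $z\in\partial_pg(x)$, and let $u$ be a minimizer for $x$. The inequalities $g(x+y)\le h(u)+\kappa(x+y-u)$ and $g(x+y)\le h(u+y)+\kappa(x-u)$ are equalities at $y=0$. Therefore

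$$z=\nabla\kappa(x-u),\qquad u=x-\|z\|z,\qquad z\in\partial_ph(u). \tag{4.2}$$

In particular, $u$ and $z$ are unique. If $x_j\to x$, the corresponding minimizers are bounded and cluster only at minimizers for $x$. Thus $\partial_pg$ is single-valued and continuous relative to its domain.

We claim that

$$\Big[y_j\to0,\ \ \frac{y_j}{\|y_j\|}\to v\notin R(h),\ \ \zeta_j\in\partial_pg(y_j)\Big]\ \Longrightarrow\ \frac{\|\zeta_j\|}{\|y_j\|}\to\infty. \tag{4.3}$$

Indeed, by (4.2) and homogeneity, $\zeta_j/\|y_j\|$ is a proximal subgradient of $h$ at $(y_j-\|\zeta_j\|\zeta_j)/\|y_j\|$. If these subgradients were bounded along a subsequence, their base points would tend to $v$, giving $v\in R(h)$.

*Step 2: the perturbation.* By (F2), choose $x_k\ne0$ and $z_k\in\partial_pg(x_k)$ so that $r_k:=\|x_k\|$ satisfies $r_{k+1}\le r_k/4$ and every point of $S$ is a cluster point of $v_k:=x_k/r_k$. Let $I:=\{k\mid\|z_k\|\ge r_k\}$.

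Fix $k\in I$. Since $z_k\ne0$, (4.2) gives $g(x_k)>0$. Choose a closed ball $U_k$ centered at $x_k$, of radius at most $r_k/(2k)$, on which $g>0$ and $\partial_pg\subset z_k+(r_k/k)\mathbb B$. These balls are pairwise disjoint.

Let $P_k$ run from $z_k$ to $-\|z_k\|v_k$ within the sphere $\|z_k\|S$, and then along a segment to $-x_k$. This is where $n\ge2$ is used. Lemma 4.3 provides $b_k$ supported in $U_k$ with

$$|b_k|\le g/k,\qquad z_k+\nabla b_k(\mathbb R^n)\subset P_k+(r_k/k)\mathbb B,\qquad z_k+\nabla b_k(x_k)=-x_k.$$

Set $\varphi:=g+\sum_{k\in I}b_k\ge0$. We have $\|\nabla b_k\|\le2\|z_k\|+r_k/k$, and $\{z_k\}$ is bounded, so $\varphi$ is locally Lipschitzian. Since $\varphi=(1+o(1))g$ near the origin, $\varphi_t$ epi-converges to $h$.

*Step 3: the graphical derivative.* Fix $v\in S\setminus R(h)$. Along a subsequence with $v_k\to v$, (4.3) shows that eventually $k\in I$. Then $-x_k\in\partial_p\varphi(x_k)$, which yields $-v\in D(v)$.

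Now let $z\in D(v)$. Take $y_j\to0$ and $y_j^*\in\partial_p\varphi(y_j)$ with $(y_j,y_j^*)/\|y_j\|\to(v,z)$. The functions $\varphi$ and $g$ agree off the closed set $\{0\}\cup\bigcup_{k\in I}U_k$. By (4.3), for large $j$ we therefore have $y_j\in U_{k_j}$, where $k_j\to\infty$. Hence $\|y_j\|/r_{k_j}\to1$, $v_{k_j}\to v$, and

$$y_j^*/r_{k_j}\in P_{k_j}/r_{k_j}+(2/k_j)\mathbb B.$$

By (4.3) again, the spherical part of $P_{k_j}/r_{k_j}$ escapes to infinity. The remaining part lies in $\{-sv_{k_j}\mid s\ge1\}$. This proves (4.1), and Theorem 4.1 handles the directions in $R(h)$. $\triangle$

Thus, for $n\ge2$, condition (1.3) is necessary for all problems with a given $h$ if and only if $R(h)=\mathbb R^n$.

The choice $h=\delta_{\{0\}}$ gives the extreme case. Here $g=\kappa$ and $z_k\to0$, so $\varphi$ is continuously differentiable. It has a strict local minimizer of order two, and yet (1.3) fails in every direction.

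## 5 Necessary Conditions under Prox-Regularity

Prox-regularity imposes a geometric restriction on $E$, which we now describe.

**Definition 5.1 (fans and end sets).** *A* FAN *is a compact set $\Gamma$ of pairs $(v,w)$ with $v\in S$, $w\perp v$, and $\|w\|\le\frac12$. Its vertices and arcs form the sets*

$$V(\Gamma):=\{v\mid(v,w)\in\Gamma\text{ for some }w\},\qquad A(\Gamma):=\Big\{\frac{v+bw}{\|v+bw\|}\ \Big|\ (v,w)\in\Gamma,\ 0<b\le1\Big\}.$$

*Its* END SET *is $N(\Gamma):=V(\Gamma)\setminus A(\Gamma)$.*

We allow $w=0$, in which case $v\in A(\Gamma)$. For $v\in S$ and $\langle y,v\rangle>0$, put

$$w(v,y):=\frac{y}{\langle y,v\rangle}-v.$$

This vector is orthogonal to $v$. For any $s>0$, the arc of $(v,w(v,y))$ is the radial projection onto $S$ of $\{(1-\tau)sv+\tau y\mid0<\tau\le1\}$.

**Theorem 5.2 (necessary condition for prox-regular problems).** *Let $\bar x$ be a local minimizer of (1.1), and let $\varphi$ be continuously prox-regular at $\bar x$ for $0$. Then there is a fan $\Gamma$ such that*

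$$A(\Gamma)\subset G\qquad\text{and}\qquad E\subset N(\Gamma).$$

**Proof.** *Step 1: a compact family of convex sets.* Let $r>0$ be the constant of prox-regularity. For $\psi\in\mathcal K$, put $\tilde\psi:=\psi+\frac r2\|\cdot\|^2$. By (2.1), any fixed bounded part of the graph of $\partial_p\varphi_t+r\,\mathrm{Id}$ is monotone when $t$ is small. Lemma 3.1(ii) shows that $\partial_p\tilde\psi$, and hence $\partial\tilde\psi$, is monotone. Thus $\tilde\psi$ is convex by (F3).

Since $\psi\ge0=\psi(0)$, the set $C_\psi:=\{x\mid\tilde\psi(x)\le r\}$ is convex and compact, contains $0$, and lies in $\sqrt2\,\mathbb B$. It contains a positive multiple of each point of $\operatorname{dom}\psi$. The two sets therefore have the same affine hull, and

$$\operatorname{ri}C_\psi\subset\operatorname{ri}\operatorname{dom}\psi. \tag{5.1}$$

If $\psi_j\to\psi$ in $\mathcal K$, then $C_{\psi_j}\to C_\psi$ in the Hausdorff metric. The outer inclusion follows directly from epi-convergence. For the inner one, note that $\tilde\psi(sx)\le sr<r$ when $x\in C_\psi$ and $0<s<1$, so $sx$ is a limit of points of $C_{\psi_j}$.

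*Step 2: the fan.* We need relative interior points that remain so in the limit, even if the dimension drops. For this we use the classical Minkowski–Radon centers of a nonempty compact convex set $C$:

$$m(C):=\bigcap_{x\in C}\frac{x+nC}{n+1}.$$

Any $n+1$ of these sets contain the average of the corresponding points $x$. Hence $m(C)\ne\emptyset$ by Helly's theorem. A point $c$ belongs to $m(C)$ exactly when $c+(c-x)/n\in C$ for all $x\in C$. This shows that $m(C)\subset\operatorname{ri}C$ by [9, Theorem 6.4], and that $m$ has closed graph. By Step 1 and the compactness of $\mathcal K$, the set

$$\Gamma_0:=\{(v,c)\mid v\in C_\psi\cap S\text{ and }c\in m(C_\psi)\text{ for some }\psi\in\mathcal K\}$$

is compact. For $(v,c)\in\Gamma_0$, put $y:=(7v+c)/8$. Then $\langle y,v\rangle>\frac12$, and the component of $y$ orthogonal to $v$ has norm below $\frac14$. The pairs $(v,w(v,y))$ thus form a fan $\Gamma$.

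Each $u\in A(\Gamma)$ is a positive multiple of a point $x=(1-\tau)v+\tau c$ with $0<\tau\le\frac18$. This point lies in $\operatorname{ri}C_\psi$ for the corresponding $\psi$. By (5.1) and $0\in\operatorname{dom}\psi$, all points $sx$ with $0<s\le1$ lie in $\operatorname{ri}\operatorname{dom}\psi$. The convex function $\tilde\psi$ is subdifferentiable there, so Lemma 3.2 gives $u\in G$.

*Step 3: exceptional directions are vertices.* Let $v\in E$ and $z\in D(v)$. Take $z_k\in\partial_p\varphi_{t_k}(v_k)$ with $t_k\downarrow0$ and $(v_k,z_k)\to(v,z)$. Inequality (2.1) with $x=\bar x+t_kv_k$ and $y=\bar x$ gives

$$\varphi_{t_k}(v_k)\le\langle z_k,v_k\rangle+\frac r2\|v_k\|^2$$

for large $k$. Hence $h(v)<r/2$. Choosing $\psi\in\mathcal K$ with $\psi(v)=h(v)$, we obtain $v\in C_\psi$, so $v\in V(\Gamma)$. Since $E\cap G=\emptyset$, we also have $v\notin A(\Gamma)$. $\triangle$

The converse uses a convex function that is subdifferentiable at one point of an edge of its domain but not at nearby points of that edge. Rockafellar's example of a nonconvex subdifferential domain [9, Section 23] shows related behavior. We place copies of such a function at widely separated scales.

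**Theorem 5.3 (realization of end sets).** *For every fan $\Gamma$ and every $\alpha\in(0,1)$, there is a weakly convex function $\varphi\colon\mathbb R^n\to\mathbb R$ with locally $\alpha$-Hölder gradient such that $\bar x=0$ is a strict local minimizer of order two and $E=N(\Gamma)$. Moreover, $\beta(\varphi)\ge1$, while*

$$\langle z,u\rangle=-1\quad\text{for all }u\in N(\Gamma)\text{ and }z\in D(u).$$

**Proof.** If $\Gamma=\emptyset$, take $\varphi=\|\cdot\|^2$. Assume from now on that $\Gamma\ne\emptyset$.

*Step 1: the model.* On the triangle $\Delta:=\{(a,b)\mid0\le b\le a\le6/5\}$, define

$$\theta(a,b):=18a-1+\frac{(a-1)^2}{1+\sqrt{ab}},$$

and put $\theta=\infty$ elsewhere. The function $(\xi,\eta)\mapsto\xi^2/\eta$ is convex and nonincreasing in $\eta>0$, and $\sqrt{ab}$ is concave. Hence $\theta$ is convex. Also $\theta(0,0)=0$, and $\theta(a,b)\ge15a$ because $(a-1)^2/(1+a)\ge1-3a$.

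For $\gamma=(v,w)\in\Gamma$, set

$$\theta_\gamma(x):=\inf\{\theta(a,b)\mid av+bw=x\}.$$

This function is convex and l.s.c., and it vanishes at $0$. Its conjugate $\theta_\gamma^*(z)=\theta^*(\langle v,z\rangle,\langle w,z\rangle)$ is continuous in $(\gamma,z)$. For $(a,b)\in\Delta$ we have $\|av+bw\|^2\le\frac54a^2\le\frac32a$. Consequently $\operatorname{dom}\theta_\gamma\subset2\mathbb B$ and

$$\theta_\gamma(x)\ge\max\{10\|x\|^2,\|x\|\},\qquad0\le\theta^*_\gamma(z)\le2\max\{\|z\|-1,0\}. \tag{5.2}$$

*Step 2: the function.* Choose $\gamma_k\in\Gamma$ so that every element of $\Gamma$ is a cluster point of $\{\gamma_k\}$. Put $t_k:=1/k!$ and $p:=1+1/\alpha>2$, and define

$$g(z):=\frac1p\|z\|^p+\sup_kt_k^2\,\theta^*_{\gamma_k}(z/t_k),\qquad\varphi:=g^*-\frac{19}2\|\cdot\|^2.$$

The function $g$ is finite, convex, and superlinear, with $g\ge0=g(0)$. Because of its first term,

$$\langle x_1-x_2,z_1-z_2\rangle\ge2^{2-p}\|z_1-z_2\|^p\quad\text{whenever }x_i\in\partial g(z_i).$$

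Thus $g^*$ is finite and has a Hölder gradient with exponent $1/(p-1)=\alpha$. Moreover, $g^*\ge0=g^*(0)$, so $0\in\partial_p\varphi(0)$.

*Step 3: the blow-ups.* The conjugate of $t^{-2}g^*(t\,\cdot)$ is

$$g_t(z)=\frac{t^{p-2}}p\|z\|^p+\sup_ks_k^2\,\theta^*_{\gamma_k}(z/s_k),\qquad s_k:=t_k/t.$$

For $\|z\|\le L$, (5.2) shows that the $k$th term of the supremum is at most $2Ls_k$ and vanishes if $s_k\ge L$.

Given $\tau_j\downarrow0$, let $k_j$ minimize $|\log(t_k/\tau_j)|$. Then $k_j\to\infty$, and for every $k\ne k_j$,

$$|\log(t_k/\tau_j)|\ge\tfrac12|\log(t_k/t_{k_j})|\ge\tfrac12\log k_j.$$

The supremum of the terms with $k\ne k_j$ therefore tends to zero locally uniformly. Pass to a subsequence with $t_{k_j}/\tau_j\to s\in[0,\infty]$ and $\gamma_{k_j}\to\gamma$. Then $g_{\tau_j}$ converges locally uniformly to $s^2\theta^*_\gamma(\cdot/s)$ if $0<s<\infty$, and to zero otherwise. Every pair $(s,\gamma)\in(0,\infty)\times\Gamma$ occurs, as is seen by taking $\gamma_{k_j}\to\gamma$ and $\tau_j=t_{k_j}/s$.

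By (F4), the blow-ups of $g^*$ other than $\delta_{\{0\}}$ are exactly the functions $s^2\theta_\gamma(\cdot/s)$. Now (5.2), Lemma 3.1(i), and (2.3) give $\beta(\varphi)\ge20-19=1$. Furthermore, (2.2) and (F4) give

$$D(u)=-19u+\bigcup_{s>0,\ \gamma\in\Gamma}s\,\partial\theta_\gamma(u/s),\qquad u\in S. \tag{5.3}$$

*Step 4: the exceptional set.* By (5.3), $D(u)=\emptyset$ for unit vectors outside $V(\Gamma)\cup A(\Gamma)$.

Let $u\in A(\Gamma)$ lie on the arc of $\gamma=(v,w)$. If $w=0$, small positive multiples of $u$ belong to $\operatorname{ri}\operatorname{dom}\theta_\gamma$. If $w\ne0$, they correspond to points of $\Delta$ with $a,b>0$, where the formula for $\theta$ is smooth. In both cases $\theta_\gamma$ is subdifferentiable at these multiples. Lemma 3.2, applied to $\theta_\gamma-\frac{19}2\|\cdot\|^2$, gives $u\in G$.

Finally, let $u\in N(\Gamma)$. Suppose that $u/s=av+bw$ with $(a,b)\in\Delta$ and $\gamma=(v,w)\in\Gamma$. Since $u\notin A(\Gamma)$, we must have $b=0$, $v=u$, $w\ne0$, and $a=1/s$. If $a\ne1$, then

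$$\frac{\theta(a,b')-\theta(a,0)}{b'}\to-\infty\quad\text{as }b'\downarrow0,$$

so $\partial\theta_\gamma(u/s)=\emptyset$. If $a=1$, then $\theta(\cdot,0)$ has derivative $18$ at $a$, so every $z\in\partial\theta_\gamma(u)$ satisfies $\langle z,u\rangle=18$. The vector $18u$ is such a subgradient, because $\theta\ge18a-1$ with equality at $(1,0)$. As $u\in V(\Gamma)$, this case does occur. Formula (5.3) now shows that $D(u)\ne\emptyset$ and that $\langle z,u\rangle=-1$ on $D(u)$. $\triangle$

Together, the two theorems show that a subset of $S$ consists of exceptional directions of some continuously prox-regular problem if and only if it is contained in an end set.

**Corollary 5.4 (dependence on the dimension).** *Consider local minimizers of (1.1) at which $\varphi$ is continuously prox-regular for $0$.*

**(i)** *If $n=1$, condition (1.3) always holds.*

**(ii)** *If $n=2$, the sets that occur as $E$ are exactly the discrete subsets of $S$, i.e., those all of whose points are isolated. In particular, $E$ is at most countable.*

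**(iii)** *If $n\ge3$, then for each $\alpha\in(0,1)$ there is a function as in Theorem 5.3 for which $\operatorname{dom}D=\mathbb R^n$ and $E$ is a residual subset of $S$ of full measure.*

**Proof.** If $n=1$, every pair in a fan has $w=0$. All end sets are then empty, which proves (i).

Let $n=2$, and suppose that $v_j\to v$ within $N(\Gamma)$, with $v_j\ne v$. Passing to a subsequence, we have $(v_j,w_j)\to(v,w)$ in $\Gamma$, and $w\ne0$ since $v\notin A(\Gamma)$. For large $j$ the corresponding arcs have the same orientation and lengths bounded away from zero. Hence $v_j$ lies on the arc of $(v,w)$, or $v$ lies on the arc of $(v_j,w_j)$. Both are impossible. Thus end sets are discrete, and so is $E$ by Theorem 5.2.

Conversely, let $X\subset S$ be discrete, and put $\rho(v):=\min\{1,d(v;X\setminus\{v\})\}$. The points of $X$ are isolated in $\operatorname{cl}X$, and $\rho(u)\le\|u-v\|$ whenever $v\in\operatorname{cl}X\setminus X$. So $\rho$ is continuous on $\operatorname{cl}X$. With $J$ the rotation by $\pi/2$, the set

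$$\Gamma:=\{(v,\tfrac12\rho(v)Jv)\mid v\in\operatorname{cl}X\}$$

is a fan. Its arcs miss $X$ and cover $\operatorname{cl}X\setminus X$. Hence $N(\Gamma)=X$, and Theorem 5.3 completes the proof of (ii).

For (iii) we use the compact form of Nikodym's theorem due to Chang, Csörnyei, Héra and Keleti [2, Theorem 5.1]. In the plane it provides a compact set $K$ of pairs $(x,e)$, with $x\in[-1,1]^2$ and $\|e\|=1$, such that every $x\in[-1,1]^2$ occurs and

$$\{x+te\mid(x,e)\in K,\ t\ne0\}$$

has measure zero.

Take the product with $[-1,1]^{n-3}$ and place a copy on each facet of $[-1,1]^n$. We obtain a compact set of pairs $(\xi,d)$ in which $\xi$ ranges over the whole boundary of the cube and $d$ is a unit vector parallel to the corresponding facet. For each facet, the open rays $\{\xi+td\mid t>0\}$ cover a null subset of its hyperplane.

Put $v:=\xi/\|\xi\|$ and $w:=w(v,\xi+d/4)$. Since $\|\xi\|\ge1$, we have $\|w\|\le\frac13$, so these pairs form a fan $\Gamma$ with $V(\Gamma)=S$. The set $A(\Gamma)$ lies in the radial projection of the rays and is therefore null. It is also $\sigma$-compact, and hence meager. Theorem 5.3 and Step 4 of its proof give $E=S\setminus A(\Gamma)$ and $A(\Gamma)\subset G$. In particular, $\operatorname{dom}D=\mathbb R^n$. $\triangle$

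The restriction $\alpha<1$ is necessary, since $E=\emptyset$ for Lipschitz gradients by Remark 4.2(i).

## 6 Strict Minimizers via Infimal Convolutions

Theorem 6.5(ii) of [5] asserts that each of three conditions on $f_\lambda$ characterizes strict local minimizers of order two. This fails for the second and third kinds.

Indeed, [3, Example 3.5] gives a convex function on $\mathbb R$, minimized at $0$ without quadratic growth, for which $D(v)=[0,1]v$. The graph of $\nabla f_\lambda$ is the image of its subdifferential graph under $(x,z)\mapsto(x+\lambda z,z)$. Hence

$$D(\partial_pf_\lambda)(0,0)(v)=[0,(1+\lambda)^{-1}]v\quad\text{for every }\lambda>0.$$

Each unit $v$ thus admits $z$ with $\langle z,v\rangle=(1+\lambda)^{-1}$, which is the sufficient condition of the second kind. The polar of this graph is $\{0\}$, so the condition of the third kind holds vacuously.

A valid characterization results from testing all elements of the graphical derivative, as in [3], and taking $\lambda$ sufficiently large. A threshold of a similar nature appears for weakly convex functions in [8]. Put

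$$\sigma_\lambda:=\inf\{\langle z,v\rangle\mid v\in S,\ z\in D(\partial_pf_\lambda)(\bar x,0)(v)\}.$$

For $b>-1/\lambda$ write $b_\lambda:=b/(1+\lambda b)$, and set $\infty_\lambda:=1/\lambda$.

**Theorem 6.1 (convolution test for strict minimizers).** *Let $\varphi$ be prox-bounded, let $\lambda>0$ be below its proximal threshold, and let $0\in\partial_pf_\lambda(\bar x)$. Then $\varphi(\bar x)$ is finite, $\beta:=\beta(\varphi)>-1/\lambda$, and*

$$2\beta_\lambda-\frac1\lambda\le\sigma_\lambda\le\beta_\lambda=\beta(f_\lambda). \tag{6.1}$$

*Thus $\sigma_\lambda>0$ implies that $\bar x$ is a strict local minimizer of order two for (1.1), and $\lambda\beta>1$ implies $\sigma_\lambda>0$.*

**Proof.** Assume $\bar x=0$ and $f_\lambda(0)=0$. As in (4.2), if $z\in\partial_pf_\lambda(x)$, then $x-\lambda z$ is the unique minimizer in (1.2). Hence $\varphi(0)=0$, $\beta\ge-1/\lambda$, and $f_\lambda\le\|\cdot\|^2/(2\lambda)$. By [10, Theorem 1.25], the minimizers in (1.2) tend to $0$ as $x\to0$.

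Suppose that $\beta<\infty$. The inequality $f_\lambda(su)\le\varphi(u)+(s-1)^2\|u\|^2/(2\lambda)$ gives

$$\beta(f_\lambda)\le\frac{\lambda\beta+(s-1)^2}{\lambda s^2}\quad\text{for all }s>0.$$

If $\lambda\beta=-1$, letting $s\downarrow0$ contradicts $0\in\partial_pf_\lambda(0)$. So we may take $s=1+\lambda\beta$, which gives $\beta(f_\lambda)\le\beta_\lambda$. This bound also holds when $\beta=\infty$.

Fix $b\in(-1/\lambda,\beta)$. For $x$ near $0$ and a minimizer $u$ in (1.2),

$$b_\lambda\|x\|^2\le b\|u\|^2+\frac1\lambda\|x-u\|^2\le2f_\lambda(x)\le\frac1\lambda\|x\|^2.$$

Thus $\beta(f_\lambda)\ge b_\lambda$. Comparing the second and fourth terms gives

$$\Big\|u-\frac{x}{1+\lambda b}\Big\|\le\frac{\|x\|}{1+\lambda b}.$$

With $u=x-\lambda z$ this reads $\|z-b_\lambda x\|\le(1/\lambda-b_\lambda)\|x\|$, so $\langle z,x\rangle\ge(2b_\lambda-1/\lambda)\|x\|^2$. Letting $b\uparrow\beta$ proves the equality and the lower bound in (6.1).

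Finally, by (2.3), the function $(f_\lambda)''_-(0,0;\cdot)-\beta_\lambda\|\cdot\|^2$ attains its global minimum $0$ at some $v\in S$. Lemma 3.1(iii), applied to $f_\lambda$, gives $\beta_\lambda v\in D(\partial_pf_\lambda)(0,0)(v)$. Hence $\sigma_\lambda\le\beta_\lambda$. $\triangle$

Adding a constraint $x\in B_\gamma(\bar x)$ leaves $\beta$ unchanged and makes every $\lambda>0$ admissible. For small $\gamma$ it also turns a local minimizer into a global one. Consequently, $\bar x$ is a strict local minimizer of order two if and only if, for some $\gamma,\lambda>0$, the localized convolution satisfies $0\in\partial_pf_\lambda(\bar x)$ and $\sigma_\lambda>0$.

**Remark 6.2 (sharpness of the threshold).** Fix $\beta>0$ and $t_k:=1/k!$. Let $\varphi(x)=\beta x^2/2$ on $\{0\}\cup\{\pm t_k\mid k\ge1\}$, and $\varphi=\infty$ elsewhere. The minimizer in (1.2) switches from $t_{k+1}$ to $t_k$ at $x_k=(1+\lambda\beta)(t_k+t_{k+1})/2$. Just to the right of $x_k$, the function $f_\lambda$ is smooth with derivative $(x-t_k)/\lambda$. Since

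$$\frac{x_k-t_k}{\lambda x_k}\to2\beta_\lambda-\frac1\lambda,$$

the lower bound in (6.1) is attained for every $\lambda>0$. In this example $\sigma_\lambda>0$ holds exactly when $\lambda\beta>1$.

## References

[1] J. M. Borwein, M. Fabian, I. Kortezov and P. D. Loewen, The range of the gradient of a continuously differentiable bump, J. Nonlinear Convex Anal. 2 (2001), 1–19.

[2] A. Chang, M. Csörnyei, K. Héra and T. Keleti, Small unions of affine subspaces and skeletons via Baire category, Adv. Math. 328 (2018), 801–821; arXiv:1701.01405.

[3] N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Second order optimality conditions for strong local minimizers via subgradient graphical derivative, arXiv:1903.05746.

[4] D. Drusvyatskiy and A. D. Ioffe, Quadratic growth and critical point stability of semi-algebraic functions, Math. Program. 153 (2015), 635–653.

[5] A. C. Eberhard and B. S. Mordukhovich, First-order and second-order optimality conditions for nonsmooth constrained problems via convolution smoothing, Research Report 2010 #3, Department of Mathematics, Wayne State University, 2010.

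[6] A. C. Eberhard and R. Wenczel, Some sufficient optimality conditions in nonsmooth analysis, SIAM J. Optim. 20 (2009), 251–296.

[7] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Second-order subdifferential optimality conditions in nonsmooth optimization, arXiv:2312.16277.

[8] F.-Y. Liao, L. Ding and Y. Zheng, Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods, arXiv:2312.16775.

[9] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[10] R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[11] Z. Wei and J.-C. Yao, Second-order optimality conditions by generalized derivatives and applications in Hilbert spaces, arXiv:1607.06569.
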